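\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\CE}{\mathrm{CECAC}}
\newcommand{\AS}{\mathrm{ASSIGN}}

\begin{document}
\title{A Trichotomy for Committee Elections with Propositional Attribute Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Committee Election with Candidate Attribute Constraints (CECAC) asks for $k$ candidates whose attributes satisfy given propositional formulas and whose total profit reaches a given bound. Suppose that every candidate has at most $s$ attributes and every attribute occurs at most $t$ times. Zhou, Wang and Guo proved that, when all formulas are permitted, the problem is polynomial-time solvable for $s=t=1$ and NP-hard otherwise.
We classify the problem for every set of permitted formula shapes and every pair $(s,t)$. According to an explicit syntactic criterion, it is polynomial-time solvable, strongly NP-complete, or polynomial-time equivalent to Weighted Exact Matching. The third case arises only for $s=1$, $t=2$ and conjunctions of clauses. With profits encoded in unary, each of these problems is therefore in RP or NP-complete.
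For finite sets of arbitrary Boolean relations in place of formulas, we obtain a P versus NP-complete dichotomy whenever $st\neq2$, and a partial classification for $st=2$.
\end{abstract}

\section{Introduction}
A committee often has to meet requirements on its composition besides having strong members. Lang and Skowron~\cite{LS}, Bredereck et al.~\cite{BFILS} and Celis et al.~\cite{CHV} studied numerical requirements on the attributes of the members. Zhou, Wang and Guo~\cite{ZWG} introduced CECAC, where the requirements are logical: for instance, a committee with a physician and an engineer must also have a lawyer. Their main result is a dichotomy in the number $s$ of attributes per candidate and the number $t$ of occurrences per attribute. The case $s=t=1$ is in P, and all other cases are NP-hard. They also showed that $s=1$, $t=2$ is tractable if no constraint has more than two attributes.

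That dichotomy concerns the set of all formulas, whereas an application typically uses a few kinds of rules. In this paper, we fix an arbitrary set $\Gamma$ of formula shapes, called \emph{templates}, and classify the problem for all triples $(\Gamma,s,t)$. Table~\ref{tab} shows the result. The dichotomy of~\cite{ZWG} and its results on simple constraints are the entries for particular choices of $\Gamma$.

\begin{table}[t]
\centering
\begin{tabular}{l|p{4.7cm}|p{4.5cm}}
\hline
Bounds & In P if all templates are conjunctions of & Otherwise\\
\hline
$s=t=1$ & arbitrary formulas & ---\\
\hline
$s=1$, $t=2$ & (i) clauses with at most two literals, or (ii) literals and positive clauses & equivalent to WEM if all templates are conjunctions of clauses, NP-complete if not\\
\hline
$s=2$, $t=1$ & literals and positive clauses & NP-complete\\
\hline
$s\le2$, $st\ge3$ & literals & NP-complete\\
\hline
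$s\ge3$ & negative literals & NP-complete\\
\hline
\end{tabular}
\caption{CECAC for a set of formula templates. In the second row, the same alternative, (i) or (ii), must hold for all templates. A clause is positive if it has no negative literal. WEM stands for Weighted Exact Matching.}
\label{tab}
\end{table}

Two features of the table are not visible in~\cite{ZWG}. First, positive clauses of any length remain tractable when one of the two bounds is raised to two. Second, there is a third level of complexity. Already the single template $x\wedge y\to z$, with $s=1$ and $t=2$, gives a problem equivalent to the weighted version of Exact Matching. As a consequence, assuming $\mathrm{NP}\ne\mathrm{RP}$, we determine which entries admit a randomized fully polynomial approximation scheme for nonnegative profits. This partly answers a question on approximability in~\cite{ZWG}. Our hardness proofs work for arbitrary Boolean relations, and Theorem~\ref{thm:rel} records what they give in that setting.

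Classifications by constraint language go back to Schaefer~\cite{Sch}. The closest one to ours is by Creignou, Schnoor and Schnoor~\cite{CSS}, extended to all finite domains by Bulatov and Marx~\cite{BM}. It says that satisfiability with a prescribed number of true variables is in P for width-two affine languages, called rigid below, and NP-complete otherwise. Our case $s=1$, $t\ge3$ is its weighted analogue with bounded occurrences. Occurrence bounds without a prescribed cardinality were studied by Feder~\cite{Fed}, Dalmau and Ford~\cite{DF}, Kuivinen~\cite{Kui} and McQuillan~\cite{McQ}. We borrow two ideas from these papers: weights can restrict a relation to its optimal tuples, and a relation that is not a $\Delta$-matroid can copy variables. CECAC combines occurrence bounds with an exact committee size and with attributes shared by several candidates. This combination determines the remaining boundaries.

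\section{Preliminaries}
An election has a set $C$ of candidates, a set $A$ of attributes and a set $R$ of constraints. A candidate $c$ has an integer profit $S(c)$ and \emph{owns} the attributes in $\alpha(c)\subseteq A$. A set $W\subseteq C$ gives an attribute the value $1$ if it contains an owner of that attribute, and $0$ otherwise. We write $S(W)=\sum_{c\in W}S(c)$.

A \emph{template} is a nonempty relation $Q\subseteq\{0,1\}^q$. A \emph{constraint} $Q(a_1,\dots,a_q)$ applies it to attributes, which need not be distinct. Every argument position counts as one \emph{occurrence}. A \emph{formula template} is given by a formula built from literals with $\wedge$ and $\vee$, in which each variable appears exactly once.

Every constraint $\varphi\to\psi$ of~\cite{ZWG} arises from a formula template, with the same occurrence counts. To see this, rewrite it as $\neg\varphi\vee\psi$, push the negation down to the literals, and give each literal its own variable. A \emph{formula language} is any set of formula templates, finite or infinite. A \emph{language} may also contain finitely many arbitrary templates, given by their lists of tuples.

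\subsection{Problem Definition}
Let $\Gamma$ be a language and let $s,t\in\{1,2,\dots,\infty\}$.
\begin{quote}
$\CE(\Gamma,s,t)$\\
\textbf{Input}: Integers $k$ and $p$, and an election with templates from $\Gamma$, at most $s$ attributes per candidate and at most $t$ occurrences per attribute.\\
\textbf{Question}: Does some $W\subseteq C$ with $|W|=k$ and $S(W)\ge p$ satisfy all constraints?
\end{quote}
Inputs are promised to obey these restrictions, and the problem is in NP. Profits are encoded in binary unless stated otherwise. Their signs do not matter here, since we can add a constant to all of them and adjust $p$. \emph{Strong} NP-hardness means NP-hardness for polynomially bounded profits.

\begin{lemma}\label{lem:split}
For finite $s,t$, the problem $\CE(\Gamma,1,st)$ reduces to $\CE(\Gamma,s,t)$ with unchanged profits.
\end{lemma}
\begin{proof}
Replace each attribute by $s$ copies with the same owners, and distribute its occurrences evenly among them.\qed
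\end{proof}

\subsection{Classes of Templates}
Products below are Cartesian products on disjoint sets of coordinates. We identify a tuple with the set of its $1$-coordinates. A relation $Q$ is
\begin{itemize}
\item \emph{unary} (\emph{binary}) if it is a product of relations of arity one (at most two);
\item \emph{prohibitive} if it is unary and no coordinate is constantly $1$;
\item \emph{rigid} if it is a product of relations with at most two tuples each;
\item \emph{monotone} if it is closed under supersets once the coordinates that are constantly $0$ are deleted;
\item \emph{matroidal} if, after the same deletion, it is the family of spanning sets of a matroid;
\item a \emph{$\Delta$-matroid} if for all $u,v\in Q$ and $i\in u\triangle v$ there is $j\in u\triangle v$, possibly $j=i$, with $u\triangle\{i,j\}\in Q$.
\end{itemize}
A language has one of these properties if all its templates do. Unary relations are matroidal, with a matroid of loops and coloops. Binary and matroidal relations are $\Delta$-matroids.

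\begin{lemma}\label{lem:mono}
A monotone $\Delta$-matroid is matroidal. A monotone rigid relation is unary.
\end{lemma}
\begin{proof}
Let $B,B'$ be minimal members of a monotone $\Delta$-matroid $Q$, and let $i\in B\setminus B'$. As $B$ is minimal, the exchange axiom gives $j\in B'\setminus B$ with $B-i+j\in Q$. For fixed $B'$, choose a member $B$ of minimum size with $|B\cap B'|$ as large as possible. The exchange then forces $B\subseteq B'$, so $B=B'$. Hence all minimal members have the same size, and they satisfy the base exchange axiom.

A rigid relation that is not unary has two nonconstant coordinates that are always equal or always different. Raising just one of them from $0$ to $1$ leaves the relation.\qed
\end{proof}

\begin{lemma}\label{lem:dict}
A formula template is
\begin{enumerate}
\item a $\Delta$-matroid iff it is a conjunction of clauses;
\item binary iff it is a conjunction of clauses with at most two literals;
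\item matroidal iff it is a conjunction of literals and positive clauses;
\item rigid iff it is unary iff it is a conjunction of literals;
\item prohibitive iff it is a conjunction of negative literals.
\end{enumerate}
\end{lemma}
\begin{proof}
All these properties are preserved by products. A clause misses only one tuple, so it is a $\Delta$-matroid. A positive clause describes the spanning sets of a uniform matroid of rank one. The ``if'' directions follow.

Conversely, the properties survive fixing variables, as long as the relation stays nonempty. Every subformula can be given either truth value, so by fixing variables we can delete all but any chosen literals. If some $\wedge$ lies below an $\vee$, we obtain $\lambda_1\vee(\lambda_2\wedge\lambda_3)$ for literals $\lambda_i$. The literal values $100$ and $011$ violate the exchange axiom at $i=1$. This proves (1).

A clause with three literals has seven tuples, so it is not binary. A clause $\bar x\vee\lambda$ is not monotone. Together with (1), these facts give (2) and (3). Any $\vee$ yields a clause with three tuples, which is not rigid. This gives (4) and (5).\qed
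\end{proof}

\subsection{Matching Problems}
In \textsc{Weighted Exact Matching} (WEM), we are given a graph with red and blue edges, integer edge weights, and integers $r,p$. We ask for a perfect matching with exactly $r$ red edges and weight at least $p$. Without weights, this is \textsc{Exact Matching} (EM)~\cite{PY}; see~\cite{ElM} for related problems. Recent preprints give deterministic algorithms for EM that take polynomial time in bipartite graphs~\cite{Du} and subexponential time in general graphs~\cite{Goel}. We know of neither a polynomial-time algorithm nor an NP-hardness proof for WEM.

We use the following published results.
\begin{itemize}
\item EM is in RP, and a solution can be found in randomized polynomial time~\cite{MVV}.
\item Let the columns of a matrix over a fixed finite field be partitioned into pairs with integer weights. In polynomial time, one can find a maximum-weight column base that is a union of pairs, or decide that none exists~\cite{IK}.
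\item \textsc{Clique} is NP-hard. So are \textsc{Vertex Cover} and \textsc{Independent Set} in graphs of maximum degree three~\cite{GJ}.
\end{itemize}

\section{Classical Complexity}
Our main theorem covers the whole model of~\cite{ZWG}.

\begin{theorem}\label{thm:main}
For every formula language $\Gamma$ and all $s,t$, the complexity of $\CE(\Gamma,s,t)$ is as given in Table~\ref{tab}. The NP-complete entries are strongly NP-complete, and the equivalence with WEM holds under polynomial-time many-one reductions.
\end{theorem}

Most of it follows from a theorem on arbitrary relations.

\begin{theorem}\label{thm:rel}
For every language $\Gamma$, the problem $\CE(\Gamma,s,t)$ behaves as follows, where NP-completeness is always strong.
\begin{enumerate}
\item For $s=t=1$, it is in P.
\item For $s=1$, $t\ge3$, it is in P if $\Gamma$ is rigid, and NP-complete otherwise.
\item For $s=2$, $t\ge2$, it is in P if $\Gamma$ is unary, and NP-complete otherwise.
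\item For $s\ge3$, it is in P if $\Gamma$ is prohibitive, and NP-complete otherwise.
\item For $st=2$, it is in P if $\Gamma$ is matroidal and its matroids are representable over a common finite field.
\item For $s=2$, $t=1$, it is NP-complete if $\Gamma$ is not matroidal.
\item For $s=1$, $t=2$, it is in P if $\Gamma$ is rigid or binary. If $\Gamma$ is not rigid, not binary and not matroidal, then WEM reduces to it. If moreover some template is not a $\Delta$-matroid, then it is NP-complete.
\end{enumerate}
\end{theorem}

This section gives the algorithms and the NP-hardness proofs. Section~\ref{sec:em} gives the reductions to and from WEM and completes both proofs.

\subsection{Polynomial-time solvable cases}
We begin with dynamic programming. For formulas, parts (a) and (c) below are essentially due to~\cite{ZWG}.

\begin{theorem}\label{thm:dp}
$\CE(\Gamma,s,t)$ is in P in each of the following cases: (a) $s=t=1$; (b) $s=1$ and $\Gamma$ is rigid; (c) $s=1$, $t=2$ and $\Gamma$ is binary; (d) $\Gamma$ is prohibitive.
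\end{theorem}
\begin{proof}
In case (d), delete the owners of forbidden attributes and take the $k$ best remaining candidates, if there are that many.

Now let $s=1$. Give a fresh attribute to each candidate without one, so that the sets of owners partition $C$. A \emph{table} is a function $\{0,\dots,k\}\to\mathbb Z\cup\{-\infty\}$. The convolution of two tables is $(F*G)(j)=\max_i(F(i)+G(j-i))$. For an attribute $a$, put $F_a^0(0)=0$. For $j\ge1$, let $F_a^1(j)$ be the total profit of its $j$ best owners, if it has that many. All other entries are $-\infty$.

The optimal profit is entry $k$ of the maximum, over all satisfying assignments $x$, of the convolution of the tables $F_a^{x(a)}$. Convolution distributes over entrywise maximum. It therefore suffices to compute this maximum for each connected component of the constraints and to convolve the results.

In case (a), a component is one constraint or one unused attribute. For a listed template, enumerate its tuples. For a formula, work bottom-up and keep one table for each truth value of each subformula. This is correct because sibling subformulas share no attribute.

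In case (b), first replace the constraints by equivalent conditions of the forms $a=0$, $a=1$, $a=a'$ and $a\ne a'$. Each component then has at most two satisfying assignments.

In case (c), first replace the constraints by their factors. Each component is then a path or a cycle. Try both values of one attribute, and sweep along the component with one table for each value of the current attribute.\qed
\end{proof}

\begin{theorem}\label{thm:matroid}
$\CE(\Gamma,s,t)$ is in P if $st=2$ and $\Gamma$ is matroidal, with matroids representable over a common finite field. It is also in P if $s\le2$ and $\Gamma$ is unary.
\end{theorem}
\begin{proof}
For the first claim, we may assume $s=2$ and $t=1$ by Lemma~\ref{lem:split}. Delete the owners of attributes in positions that are constantly $0$. The constraints now say that the attributes of $W$ span a matroid $\mathcal M$, the direct sum of the matroids of the individual constraints. For the second claim, the same deletion leads to the same task, with $\mathcal M$ the free matroid on the required attributes. Let $\rho$ be the rank of $\mathcal M$, and reject if $\rho>2k$.

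We build a graph whose vertices are the elements of $\mathcal M$, two \emph{slots} for each candidate, and $2k-\rho$ \emph{sinks}. The slots of $c$ are joined by an edge of weight $-S(c)$. Each of the at most two elements of $\mathcal M$ owned by $c$ is joined to a different slot of $c$. Every slot is joined to every sink. These further edges have weight $0$. Call a matching \emph{good} if it covers all slots and sinks, and the elements of $\mathcal M$ that it covers form a base.

In a good matching, exactly $\rho+(2k-\rho)=2k$ slots are not matched to their partners. They belong to a set $W$ of exactly $k$ candidates whose attributes contain a base. The matching has weight $S(W)-S(C)$. Conversely, let $W$ be a feasible committee. Choose a base among its attributes and match each base element to the adjacent slot of one owner in $W$. Match the other slots of $W$ to the sinks, and all remaining slots to their partners. This matching is good.

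To find a good matching of maximum weight, take a representation of $\mathcal M$ with $\rho$ rows. Add one row for each slot and each sink, and represent that vertex by the corresponding unit vector. For each edge, form a pair of columns from the vectors of its ends. If the resulting matrix lacks full row rank, no good matching exists. Otherwise the good matchings are exactly the column bases that are unions of pairs, and~\cite{IK} applies.\qed
\end{proof}

For a formula language, $\mathcal M$ is a direct sum of uniform matroids of rank one, so it is representable over every field. In fact, merging the attributes of each clause turns the last step into ordinary weighted perfect matching.

\subsection{NP-hard cases}
We first extract small relations from a template. A \emph{minor} of $Q$ is obtained by keeping the tuples that maximize an integer linear function and then projecting onto some coordinates, in any order. This includes plain projection, and fixing coordinates to the values they have in some tuple. A minor of a minor is a minor: if the two functions are $w$ and $w'$, use $Mw+w'$ for a large $M$. Minors of rigid relations are rigid.

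Write $v^i$ for the tuple $v$ with coordinate $i$ flipped. A \emph{fork} consists of two complementary tuples of $\{0,1\}^3$. A \emph{star} is a relation $\{v^1,v^2,v^3\}$ with $v\in\{0,1\}^3$. A \emph{link of type} $\varepsilon\in\{0,1\}$ of $Q$ is a relation $K$ on two coordinates with
\[
(1,\varepsilon)\in K,\qquad (0,1-\varepsilon)\in K,\qquad (1,1-\varepsilon)\notin K,
\]
obtained from $Q$ by fixing some of the other coordinates and projecting. Once $\varepsilon$ is chosen, we write $[x]$ for $x$ if $\varepsilon=1$, and for $1-x$ if $\varepsilon=0$. Thus $K(b,x)$ implies $b\le[x]$, and it holds whenever $b=[x]$.

Part (b) of the next lemma is a form of the known description of $\Delta$-matroids by the edges of their polytopes~\cite{BGW}.

\begin{lemma}\label{lem:minor}
Let $Q$ be a nonempty relation.
\begin{enumerate}
\item[(a)] If $Q$ is not monotone, it has a link.
\item[(b)] If $Q$ is not a $\Delta$-matroid, it has a fork as a minor.
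\item[(c)] If $Q$ is not binary, it has a fork or a star as a minor.
\item[(d)] If $Q$ is not rigid, it has $x\vee y$ or $\bar x\vee\bar y$ as a minor, or $x\to y$ as a projection.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) There are $u\in Q$ and a coordinate $i$, not constantly $0$, with $u_i=0$ and $u^i\notin Q$. Choose $v\in Q$ with $v_i=1$ nearest to $u$ in Hamming distance. It differs from $u$ in some $j\ne i$. Fix all coordinates on which $u$ and $v$ agree. Then $v$ is the only remaining tuple with a $1$ in position $i$. The projection onto $(i,j)$ is a link of type $v_j$.

(b) Let $u,v',i$ violate the exchange axiom. Among the tuples $v\in Q$ with $i\in u\triangle v\subseteq u\triangle v'$, take one nearest to $u$. Its distance $D$ from $u$ is at least three. Fix the coordinates on which $u$ and $v$ agree. Complementing coordinates does not affect the claim, so assume that $u$ is all-zero and $v$ is all-one on the rest. Only $v$ has $x_i=1$. Hence $(D-1)x_i-\sum_{j\ne i}x_j$ is maximized exactly at $u$ and $v$. Project onto three coordinates.

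We prove (c) and (d) together. Let $Q_J$ denote the projection onto $J$.

Suppose first that some $v\notin Q$ satisfies $v_J\in Q_J$ whenever $|J|\le2$. Take a minimal $J$ with $v_J\notin Q_J$, so that $|J|\ge3$. By minimality, flipping any one coordinate of $v_J$ gives a tuple of $Q_J$. These tuples minimize the distance from $v_J$, which is an affine function, so they form a minor. Fixing all but three coordinates to their values in $v$ gives a star, as required in (c). Two of these three coordinates have the same value in $v$. The projection of the star onto them misses only $00$ or only $11$, as required in (d).

Suppose now that there is no such $v$. Join two nonconstant coordinates $i,j$ if $Q_{\{i,j\}}\ne\{0,1\}^2$. Then $Q$ is the product of its constant coordinates and its projections onto the components of this graph. If the projection onto every edge is an equality or a disequality, each component has two tuples and $Q$ is rigid. Otherwise some such projection has three tuples, which proves (d).

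If $Q$ is not binary, some coordinate $x$ has two neighbours $y,z$. Let $T$ be the projection onto $(x,y,z)$. It has no constant coordinate. After complementing coordinates, $T$ satisfies $x\vee y$ and one of $\bar x\vee z$ and $x\vee z$.
\begin{itemize}
\item In the first case, $101$ is the unique tuple with $y=0$, and $010$ is the unique tuple with $z=0$. These two minimize $y+z$ and form a fork.
\item In the second case, $011$ is the unique tuple with $x=0$. If $100\in T$, the minimizers of $2x+y+z$ form the fork $\{011,100\}$. Otherwise $101,110\in T$, since $y$ and $z$ are not constant. The minimizers of $x+y+z$ then form the star $\{011,101,110\}$.\qed
\end{itemize}
\end{proof}

Simulating a minor introduces auxiliary candidates, and the number of them that are elected may depend on the assignment. This interferes with the exact committee size. We handle the difficulty through an intermediate problem.

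Fix finitely many minors of templates of $\Gamma$, and fix one link of a template if there is any. An instance of $\AS(\Gamma,t)$ has Boolean variables, constraints over these minors with at most $t$ occurrences per variable, an integer affine function $f$, and a bound $p$. If a link of type $\varepsilon$ has been fixed, the instance may also \emph{mark} variables that occur at most twice and demand that at least $h$ of them equal $\varepsilon$. Here $h$ lies between $0$ and the number of marked variables. An assignment is \emph{admissible} if it meets the constraints and the demand. The question is whether some admissible assignment has $f\ge p$.

\begin{lemma}\label{lem:sim}
For $t\ge2$, $\AS(\Gamma,t)$ reduces to $\CE(\Gamma,1,t)$ in polynomial time. Polynomially bounded coefficients give polynomially bounded profits.
\end{lemma}
\begin{proof}
Let $g$ be an integer affine function with $g\le0$ on all admissible assignments. Let $M$ exceed $|p|$ plus the sum of the absolute values of all coefficients of $f$, including the constant. On admissible assignments, $f+Mg\ge p$ holds exactly when $g=0$ and $f\ge p$. We call the replacement of $f$ by $f+Mg$ \emph{enforcing} $g=0$. We use it three times, so the numbers grow only polynomially.

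\emph{Step 1.} Replace each constraint by the template from which its minor is derived, with fresh variables in the coordinates that were projected away. Let $w$ be the function defining the minor and $\mu$ its maximum on the template. Enforce that the sum of $w-\mu$ over all constraints is zero. The new instance is equivalent to the old one.

\emph{Step 2.} For each marked $x$, create variables $x'$ and $b_x$. Move the second occurrence of $x$, if there is one, to $x'$. Add $K(b_x,x)$ and $K(b_x,x')$, where $K$ is the fixed link, and enforce
\[
\sum_{x\text{ marked}}\bigl(2b_x-[x]-[x']\bigr)=0 .
\]
This says precisely that $b_x=[x]=[x']$ for all marked $x$. We may thus replace the demand by $\sum b_x\ge h$. Each of $x,x',b_x$ occurs at most twice, and $b_x$ has a positive coefficient in $f$.

\emph{Step 3.} Apply Step 1 to the links. A link arises by fixing other coordinates, so only the coefficients of fresh variables change. Move the constant term of $f$ into $p$.

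\emph{Step 4.} Let $n$ be the number of variables. Turn each variable into an attribute with one \emph{main} owner, whose profit is its coefficient in $f$. Give each $b_x$ another $n+1$ owners of profit $0$. Add $n$ dummy candidates with profit $0$ and no attribute. Set $k=n+h(n+1)$.

Given an admissible assignment, elect the main owners of its true variables, enough dummies to reach $n$ members, and all extra owners of $h$ true variables $b_x$. This committee has size $k$, induces the assignment, and has profit $f$.

Conversely, let $W$ be a feasible committee. It makes at least $h$ variables $b_x$ true, since otherwise $|W|\le2n+(h-1)(n+1)=k-1$. So its assignment is admissible. Only the variables $b_x$ can be true without their main owners, and their coefficients are positive. Hence $f\ge S(W)$.\qed
\end{proof}

\begin{theorem}\label{thm:hard}
The following problems are strongly NP-hard:
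\begin{enumerate}
\item[(a)] $\CE(\Gamma,1,3)$, if $\Gamma$ is not rigid;
\item[(b)] $\CE(\Gamma,1,2)$, if $\Gamma$ is not rigid and some template has a fork as a minor;
\item[(c)] $\CE(\Gamma,2,1)$, if $\Gamma$ is not matroidal;
\item[(d)] $\CE(\Gamma,2,2)$, if $\Gamma$ is not unary;
\item[(e)] $\CE(\Gamma,3,1)$, if $\Gamma$ is not prohibitive.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Lemma~\ref{lem:sim}, it suffices to treat $\AS(\Gamma,3)$. Apply Lemma~\ref{lem:minor}(d). The minors $x\vee y$ and $\bar x\vee\bar y$ directly express \textsc{Vertex Cover} and \textsc{Independent Set} in graphs of maximum degree three.

In the remaining case, $x\to y$ is a projection and hence a link of type $1$. As in~\cite{ZWG}, we reduce from \textsc{Clique}. Let the graph $(V,E)$ have no isolated vertex, and let the clique size be $\kappa$, with $2\le\kappa\le|V|$. Create a variable for each edge. For a vertex $v$ with incident edges $e_1,\dots,e_D$, create variables $v_0,\dots,v_D$ and the implications
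\[
v_0\to v_1,\ \dots,\ v_{D-1}\to v_D,\ v_D\to v_0,\qquad v_i\to e_i\quad(1\le i\le D).
\]
Every variable occurs at most three times, and $v_0$ occurs twice. Mark all variables $v_0$, and put $h=|V|-\kappa$ and $p=\binom\kappa2$. Let $f$ count the false edge variables.

In an admissible assignment, all variables of a vertex agree, at most $\kappa$ vertices are false, and both ends of a false edge are false. So $f\ge p$ yields a clique of size $\kappa$. Conversely, making exactly the vertices and edges of such a clique false gives an admissible assignment with $f=p$.

(b) A fork expresses $x=y=z$ with one occurrence each of $x,y,z$. Indeed, either it is this relation, or one coordinate is opposite to the other two. In the latter case, disequality is a projection of the fork. We then put a fresh variable $z'$ in the opposite coordinate and add $z'\ne z$.

In the instances from (a), replace each variable that occurs three times by three copies joined by this gadget, and use one copy in $f$. Marked variables are unaffected, and every variable now occurs at most twice. Apply Lemma~\ref{lem:sim}.

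(c) Let $Q\in\Gamma$ be a template that is not matroidal. If $Q$ is monotone, then by Lemma~\ref{lem:mono} it is neither a $\Delta$-matroid nor rigid. The claim follows from Lemma~\ref{lem:minor}(b), part (b) and Lemma~\ref{lem:split}.

Otherwise $Q$ has a link $K$ of some type $\varepsilon$, say on its first two coordinates. Define
\[
Q'(b,b',x_2,\dots,x_q)=Q(b\vee b',x_2,\dots,x_q).
\]
Its minor $K(b\vee b',x)$ consists of the tuples
\[
(0,0,1-\varepsilon),\quad(0,1,\varepsilon),\quad(1,0,\varepsilon),\quad(1,1,\varepsilon),
\]
and possibly $(0,0,\varepsilon)$. The maximizers of $b+b'-2[x]$ are the first and fourth tuples, which form a fork. The projection onto $(b,x)$ has three tuples, so $Q'$ is not rigid. By (b), $\CE(\{Q'\},1,2)$ is strongly NP-hard.

In an instance of that problem, replace each constraint $Q'(a,a',a_2,\dots,a_q)$ by $Q$ applied to fresh attributes. The first is owned by all owners of $a$ or $a'$, and the $i$-th, for $i\ge2$, by the owners of $a_i$. Discard the old attributes. The feasible committees are unchanged. Each new attribute occurs once. Each candidate had at most one attribute, with at most two occurrences, so it now has at most two attributes.

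(d) By Lemma~\ref{lem:mono}, $\Gamma$ is not rigid or not matroidal. Use (a) with Lemma~\ref{lem:split} in the first case, and (c) in the second.

(e) If $\Gamma$ is not unary, argue as in (d). Otherwise some unary template has a coordinate that is constantly $1$. Take a \textsc{Vertex Cover} instance of maximum degree three with bound $\kappa\le|V|$. Its vertices become candidates, and each edge becomes an attribute owned by its ends. For each edge, add a constraint with that edge in the chosen coordinate. Fill the other positions with fresh attributes, each owned by one new candidate.

Let $\nu$ be the number of fresh attributes in positions that are constantly $1$. Their owners must be elected. Hence a feasible committee of size $\kappa+\nu$ exists exactly when there is a vertex cover of size at most $\kappa$. Set all profits and $p$ to $0$.\qed
\end{proof}

\section{Elections with Clause Constraints}\label{sec:em}
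For formula languages, it remains to consider conjunctions of clauses with $s=1$ and $t=2$. We reduce these elections to WEM, and then prove a converse that holds for arbitrary relations.

\begin{theorem}\label{thm:to}
Let $\Gamma$ be a formula language whose templates are conjunctions of clauses. Then $\CE(\Gamma,1,2)$ reduces to WEM in polynomial time. With profits encoded in unary, it reduces to a disjunction of polynomially many instances of EM.
\end{theorem}
\begin{proof}
Split the constraints into clauses, make the profits nonnegative, and give a fresh attribute to each candidate without one. We build a multigraph with \emph{mandatory} and \emph{optional} vertices. Each edge has a length and a weight, both $0$ unless specified.

Each clause is a mandatory vertex. Each attribute $a$ has two mandatory \emph{ports}. For every $j$ from $1$ to the number of owners of $a$, join the ports by an edge of length $j$ whose weight is the total profit of the $j$ best owners. Assign the occurrences of $a$ to different ports, and attach the ports as follows.
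\begin{itemize}
\item A port without an occurrence is joined to a new optional vertex.
\item A port with a negative occurrence is joined to its clause and to a new optional vertex.
\item A port with a positive occurrence is joined to a new mandatory \emph{middle} vertex. The middle vertex is joined to the clause and to a new optional vertex.
\end{itemize}

Consider a matching that covers all mandatory vertices. Whenever it uses the edge of length $j$ between the ports of $a$, elect the $j$ best owners of $a$. The size and profit of this committee are the length and weight of the matching. If a clause is matched to a port of $a$, then it contains $\bar a$, and $a$ is false. If it is matched to a middle vertex of $a$, then it contains $a$. The adjacent port must then be matched to the other port, so $a$ is true. Thus every clause holds.

Conversely, take a feasible committee. For each attribute with $j\ge1$ elected owners, use its edge of length $j$. For each false attribute, match the ports with positive occurrences to their middle vertices. Match each clause through one true literal. All remaining mandatory vertices can be matched to their optional neighbours. The matching has length $k$, and its weight is at least the profit of the committee.

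Add one optional vertex if the number of vertices is odd, and join all optional vertices pairwise. We now seek a perfect matching of length $k$ and weight at least $p$. Replace each edge of length $j$ by a path of $2j+3$ edges. A perfect matching uses either all odd-numbered or all even-numbered edges of this path, and the former corresponds to using the original edge. Colour $j$ of the odd-numbered edges red and all others blue, and put the weight on the first edge. With $r=k$, this is an equivalent instance of WEM.

For unary profits, choose $B$ one larger than $k$ plus the sum of all lengths. Before subdividing, increase the length of each edge by $B$ times its weight. For each integer $p'$ with $\max(p,0)\le p'\le S(C)$, ask for a perfect matching with exactly $k+Bp'$ red edges. Such a matching corresponds to one of original length $k$ and weight $p'$.\qed
\end{proof}

\begin{theorem}\label{thm:from}
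If a language $\Gamma$ is not rigid, not binary and not matroidal, then WEM reduces to $\CE(\Gamma,1,2)$ in polynomial time. Instances of EM give polynomially bounded profits.
\end{theorem}
\begin{proof}
If some template has a fork as a minor, the claim follows from Theorem~\ref{thm:hard}(b), since WEM is in NP. Assume that none does. By Lemma~\ref{lem:minor}(b,c), all templates are $\Delta$-matroids, and some template has a star $\{v^1,v^2,v^3\}$ as a minor. By Lemma~\ref{lem:mono}, some template is not monotone, so it has a link of some type $\varepsilon$. By Lemma~\ref{lem:sim}, it suffices to reduce WEM to $\AS(\Gamma,2)$.

Two coordinates of $v$ are equal, say $v_1=v_2$. Fixing the third coordinate to $v_3$ gives disequality as a minor, which says that exactly one of two variables is true. The relation $\{1\}$ is a minor of disequality. To say that exactly one of $x_1,x_2,x_3$ is true, apply the star. Its $i$-th argument is $x_i$ if $v_i=0$, and a fresh variable $y_i$ constrained by $y_i\ne x_i$ if $v_i=1$. Each $x_i$ is used once and each $y_i$ twice.

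Take an instance of WEM. We may assume that no vertex is isolated and that $0\le r\le m$, where $m$ is the number of red edges. While some vertex $u$ has degree at least four, replace it by a path $u',z,u''$ with blue edges of weight $0$. Give two of the edges of $u$ to $u'$ and the others to $u''$. This preserves the perfect matchings, with their weights and numbers of red edges, and ends with maximum degree three.

Create a variable $x_e$ for each edge. At each vertex, require that exactly one incident variable is true. Every variable occurs twice, and the satisfying assignments correspond to the perfect matchings. Let $f$ be the weight of the matching.

Mark the red edges. Put $h=r$ if $\varepsilon=1$, and $h=m-r$ if $\varepsilon=0$. The demand says that
\[
g=h-\sum_{e\text{ red}}[x_e]\le0 .
\]
We can therefore enforce $g=0$ as in the proof of Lemma~\ref{lem:sim}. For either value of $\varepsilon$, this equation says that the matching has exactly $r$ red edges.\qed
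\end{proof}

\begin{proof}[of Theorems~\ref{thm:main} and~\ref{thm:rel}]
The algorithms claimed in Theorem~\ref{thm:rel} are those of Theorems~\ref{thm:dp} and~\ref{thm:matroid}. Hardness persists when $s$ or $t$ grows. So the hardness claims in items 2, 3, 4 and 6 follow from parts (a), (d), (e) and (c) of Theorem~\ref{thm:hard}, respectively. Those in item 7 follow from Theorem~\ref{thm:from}, and from Theorem~\ref{thm:hard}(b) with Lemma~\ref{lem:minor}(b).

For a matroidal formula language, the representability condition in item 5 always holds. Lemma~\ref{lem:dict} therefore turns Theorem~\ref{thm:rel} into Table~\ref{tab}, apart from the reduction to WEM. That reduction is Theorem~\ref{thm:to}.\qed
\end{proof}

\begin{corollary}\label{cor:rp}
Let $\Gamma$ be a formula language. In every entry of Table~\ref{tab} not listed as NP-complete, the following hold.
\begin{enumerate}
\item With profits encoded in unary, the problem is in RP. In the WEM entry, it is then polynomial-time Turing equivalent to EM.
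\item With nonnegative profits, maximizing the profit of a feasible committee admits a randomized fully polynomial approximation scheme.
\end{enumerate}
In the NP-complete entries, neither holds unless $\mathrm{NP}=\mathrm{RP}$.
\end{corollary}
\begin{proof}
For the positive claims, only the WEM entry needs an argument. Claim 1 follows from Theorems~\ref{thm:to} and~\ref{thm:from} and~\cite{MVV}. For unary profits, the matching also yields an optimal committee, with an error probability that repetition makes exponentially small.

For claim 2, let $\delta>0$. Try every possible value $P$ for the largest profit in an optimal committee. Delete the candidates with larger profit. If $P>0$, replace $S(c)$ by $\lfloor kS(c)/(\delta P)\rfloor$. The profits are now at most $k/\delta$, so we can solve the instance exactly. For the correct $P$, rounding loses at most $\delta P$, which is at most a $\delta$ fraction of the optimum. Return the best committee found.

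Finally, an approximation scheme solves instances with polynomially bounded profits exactly. In a strongly NP-complete entry, either claim would thus give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.\qed
\end{proof}

Theorem~\ref{thm:main} also refines the results of~\cite{ZWG} on simple constraints. Hardness is stated there for $s=1$, $t=2$ and three attributes per constraint, using $x\vee y\to z$. This template is not a clause, and splitting it into two clauses adds an occurrence of $z$. If the permitted constraints are the clauses with at most $L$ literals, the problem is instead equivalent to WEM for every $L\ge3$. In particular, it is not strongly NP-hard unless $\mathrm{NP}=\mathrm{RP}$.

\section{Conclusion}
We have classified CECAC for every formula language and all bounds on attributes per candidate and occurrences per attribute. Each case is in P, strongly NP-complete, or equivalent to WEM. Placing the third class in P, or proving it NP-complete, would settle the same question for WEM.

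For arbitrary relations, the classification is complete when $st\ne2$, and we leave two cases unresolved when $st=2$. The first consists of matroidal languages whose matroids have no representation over a common finite field. The second consists of the languages of $\Delta$-matroids covered by Theorem~\ref{thm:from} but not by Theorem~\ref{thm:to}, for which we prove only that WEM reduces to the problem with $s=1$, $t=2$. Neither case arises for formula languages. It would also be interesting to know which NP-complete entries admit constant-factor approximations.

\end{document}
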